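# Sharp Smoothness Thresholds for Counting Distinguishable Distributions in Singular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Balasubramanian obtained Jeffreys prior by counting the distributions in a model that can be told apart with $N$ observations, assuming a non-singular Fisher information. I determine how far this extends to singular models with redundant parameters. Suppose that a model has $d+q$ parameters ranging over an open set, that its Fisher information has rank at most $d$, and that its root density has Hölder smoothness $k$ as a map into $L^2$. If $k\ge 1+q$, every compact part of the model has finite $d$-dimensional Fisher volume $V$. If $k\ge 1+q/2$ and these volumes are finite, the count divided by $N^{d/2}$ converges to an explicit multiple of $V$, and for $V>0$ the counting prior converges to Jeffreys prior. Neither identifiability nor constant rank is assumed. Examples on finite alphabets show that the first threshold is sharp for every $d$, and the second for every $d\ge2$. For $k>1$ I also find the exact worst-case growth exponent of the count.

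## 1 Introduction

Laplace advised giving equal weight to cases about which we are equally undecided. For a continuum of distributions, one must first say what a case is. Balasubramanian proposed that it is a set of distributions which a hypothesis test cannot separate. He covered a parameter manifold economically with such sets, weighted them equally, and arrived at Jeffreys prior. The Fisher volume in his geometric form of Occam's razor then measures the number of distinguishable distributions in the model. ([1])

That argument requires a non-singular Fisher information. Reduced-rank regressions, latent class models and neural networks violate this condition, because the rank of the information varies and whole families of parameters may describe one distribution. ([5]) The count still makes sense, since it involves only the distributions. The question is whether it still measures volume.

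Let the information have rank at most $d$, let there be $d+q$ parameters, and let the root density have smoothness $k$ in $L^2$. I will show that two thresholds govern the answer on compact sets of parameters.

* **One derivative for each redundant parameter makes the volume finite.** Smoothness $k=1+q$ suffices, and no smaller value does.
* **Given finite volume, half a derivative for each redundant parameter makes the count measure it.** Smoothness $k=1+q/2$ suffices, and for $d\ge2$ no smaller value does.

In particular, the counting argument is valid on compact parts of every infinitely differentiable model, whatever its singularities. The best general estimate that I know in this setting is Yomdin's quantitative Sard theorem, which bounds the count by a multiple of $N^{(d+q/k)/2}$. ([6]) For $q\ge1$ this exceeds the order $N^{d/2}$ at every finite smoothness.

Section 2 defines the count and explains where the thresholds come from. Section 3 bounds the part of a model that has too little volume around it. Section 4 uses this bound to prove the positive results (Theorems 4.1–4.3), and Section 5 constructs the matching examples (Theorem 5.1). One example shows that a measurable, everywhere non-singular Fisher information, the hypothesis used in [1], does not suffice when the covering is carried out on the model itself. Section 6 relates the results to earlier work on uniform priors, on Sard's theorem and on the razor.

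## 2 What Is Being Counted?

### 2.1 Models, Volumes and Counts

Identify a probability density $p$, taken with respect to a fixed $\sigma$-finite measure, with the point $2\sqrt p$ of $H=L^2$. A *model* is a continuous map $\psi(\theta)=2\sqrt{p_\theta}$ on an open set $\Omega\subset\mathbb R^D$. Wherever the Fréchet derivative $\partial\psi$ exists, the Fisher information is $J=\partial\psi^*\partial\psi$. The model has *type* $(d,q)$ if $D=d+q$, with $d\ge1$ and $q\ge 0$, and the rank of $J$ never exceeds $d$. Let $\Omega_j$ be the set where $J$ exists and has rank at least $j$.

Write $k=l+a$, with $l$ an integer and $0<a\le1$. A map has *smoothness* $k$ if it has $l$ continuous derivatives, the last of which is locally $a$-Hölder. Thus smoothness 1 means locally Lipschitz.

A *compact part* of the model is a set $X=\psi(K)$ with $K\subset\Omega$ compact. Let $\mathcal H^d$ be Hausdorff measure in $H$. The model has *finite volume* if
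$$\mathcal H^d\big(\psi(K\cap\Omega_d)\big)<\infty\quad\text{for every compact }K\subset\Omega .$$
When $V=\mathcal H^d(X)$ is positive and finite, *Jeffreys prior* on $X$ is $\mathcal H^d/V$. For an injective Lipschitz model with $q=0$, the area formula identifies it with $\sqrt{\det J}\,d\theta/V$. ([10])

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a distribution $x$, let $U_N(x)$ be the set of distributions $y$ such that every test of $x$ against $y$ from $N$ independent observations, with first error at most $\alpha$, has second error at least $\beta$. These are the volumes of indistinguishability of [1], defined by the exact errors in place of their approximation through Stein's lemma.

The *count* $\mathcal N_N(X)$ is the least number of sets $U_N(x)$, with $x\in X$, that cover $X$. A *counting prior* is the uniform distribution on the centres of a smallest cover.

The Hellinger affinity of the two $N$-fold products is $(1-|x-y|^2/8)^N$. Their total variation distance is therefore at most $\sqrt N|x-y|/2$, and some test has total error at most $e^{-N|x-y|^2/8}$. Hence, among distributions,
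$$B(x,c_1N^{-1/2})\subset U_N(x)\subset B(x,c_2N^{-1/2}),\tag{1}$$
where $c_1,c_2>0$ depend only on $\alpha$ and $\beta$. I write $\operatorname{cov}(E,\epsilon)$ for the least number of closed balls of radius $\epsilon$ that cover $E$, and $E_\epsilon$ for the closed $\epsilon$-neighbourhood of $E$.

### 2.2 How the Count Can Go Wrong

This subsection is motivational. At smoothness $k$, a bump of width $r$ can have height $\epsilon=r^k$. Its image is a hair of length $\epsilon$, and $n$ parameters leave room for about $\epsilon^{-n/k}$ hairs.

Spend $q+1$ parameters on hairs and $d-1$ on ordinary directions. The result is $d$-dimensional, with volume about $\epsilon^{1-(q+1)/k}$. This is unbounded when $k<1+q$.

Now spend $q+2$ parameters on hairs and $d-2$ on ordinary directions. The result has no $d$-dimensional volume at all. Yet covering it takes about $\epsilon^{-(d-2)-(q+2)/k}$ balls, which exceeds $\epsilon^{-d}$ when $k<1+q/2$. The main work is to prove that no singularity behaves worse than these two.

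## 3 Geometry of a Singular Model

In this section $\psi$ may be any Hilbert-valued map of smoothness $k>1$. Fix an integer $m$ with $1\le m\le D$, and a compact set $K'\subset\Omega$ containing all the cubes used below. A point $x$ is *thin at scale* $\epsilon$ if
$$\mathcal H^{m+1}\big(\psi(K'\cap\Omega_{m+1})\cap B(x,\epsilon)\big)<c_0\,\epsilon^{m+1},$$
where $c_0$ is a constant supplied by Lemma 3.2. Let $T_\epsilon$ be the set of these points. Our aim is to cover $T_\epsilon$ economically.

### 3.1 Polynomial Maps

A semialgebraic set has *bounded complexity* if the number and degrees of its defining polynomials are bounded, whatever their coefficients. Quantifier elimination, closure, $C^1$ cell decomposition, semialgebraic choice and triangulation all preserve bounded complexity. The frontier of a set has smaller dimension than the set. ([7], [8]) All semialgebraic objects below have bounded complexity. I use two further results.

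**(S1)** A semialgebraic subset of the unit ball of dimension at most $m$ is a union of at most $C$ images of $(0,1)^m$ under $C$-Lipschitz maps. This is the Yomdin–Gromov lemma. ([9])

**(S2)** For a polynomial map $P$ on a unit cube $Q$,
$$\operatorname{cov}\big(P(Q),\tfrac12\big)\le C\Big(1+\sum_{i\ge1}\sup_Q\|\wedge^i\partial P\|\Big).$$
This is Yomdin's estimate. ([6], [7]) Indeed, the covering number is bounded by a multiple of the sum of the Vitushkin variations. The $i$-th variation is at most $C$ times the largest volume of a projection onto an $i$-plane, and the area formula on a semialgebraic section bounds that volume.

In both statements $C$ depends only on dimensions and complexity.

Let $Q$ be the unit cube centred at $0$, and let $2Q$ and $3Q$ be its concentric dilates. Let $P:\mathbb R^D\to\mathbb R^n$ have degree at most $l$, with $n\ge m$. Put $M=2^n+1$, and fix $R\ge1$ and $0<\kappa<1/4$.

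A *projection* is a linear map $\pi:\mathbb R^n\to\mathbb R^m$ with orthonormal rows. A *lift* of $\pi$ at $\theta$ is a linear map $v:\mathbb R^m\to\mathbb R^D$ such that
$$\|v\|<\kappa,\qquad\|\partial P(\theta)v\|<M,\qquad\|\pi\,\partial P(\theta)v-I\|<\tfrac14 .\tag{2}$$
Call $y\in\mathbb R^n$ *good* if a single projection has a lift at every $\theta\in3Q$ with $|P(\theta)-y|\le R$.

**Lemma 3.1** *Suppose that $\|\partial P\|\le L$ on $3Q$, with $L\ge1$. The set $Z$ of points that are not good satisfies $\operatorname{cov}(Z,\frac12)\le CL^{m-1}$, where $C$ depends only on $D,n,l,R,\kappa$.*

**Proof:** The set $Z$ is semialgebraic and lies within distance $R$ of $P(3Q)$.

We first show that $\bar Z$ contains no large $m$-dimensional graph. Suppose that $y(t)\in\bar Z$ is a semialgebraic $C^1$ map on a cube of side $\rho$ in $\mathbb R^m$, with $\|\partial y\|\le2^n$ and $\pi y(t)=t$ for a coordinate projection $\pi$. Each $y(t)$ is within distance 1 of a point that is not good. We can therefore choose, semialgebraically, a point $\theta(t)\in3Q$ at which $\pi$ has no lift and for which
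$$w(t)=P(\theta(t))-y(t)$$
has norm at most $R+1$.

The coordinates of $\theta$ and $w$ are bounded. On each line parallel to an axis they have boundedly many intervals of continuity and monotonicity. So the mean of $\|\partial\theta\|+\|\partial w\|$ over the cube is at most $C/\rho$. If $\rho$ is a sufficiently large constant, this sum is less than $\kappa$ at some point of differentiability. There $v=\partial\theta$ satisfies $\partial P\,v=\partial y+\partial w$, so it is a lift. This is a contradiction.

Now put $Z_n=\bar Z$ and descend in dimension. Let $Z_j\subset\bar Z$ be compact and of dimension at most $j$, where $j\ge m$. Every $j$-plane projects onto some coordinate $j$-plane with Jacobian at least $\binom nj^{-1/2}$. Hence, apart from a set of lower dimension, $Z_j$ is a union of boundedly many $C^1$ graphs over open subsets $A$ of coordinate $j$-planes, parametrized with derivative at most $2^n$.

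No such $A$ contains a cube of side $\rho$, since fixing $j-m$ coordinates would give a forbidden graph. Moving along a segment to the boundary of $A$, we see that each point of a graph is within distance $C$ of the frontier of that graph. Let $Z_{j-1}$ be the closure of the union of these frontiers and the discarded set.

At the end, $\bar Z$ lies within distance $C$ of $Z_{m-1}$. That set has dimension at most $m-1$ and diameter at most $CL$, so (S1) gives the result. $\Box$

### 3.2 A Single Cube

The next lemma uses a polynomial approximation of accuracy one to control thin points at every smaller scale.

**Lemma 3.2** *Let $P$ be the Taylor polynomial of $\psi$ at $0$, of degree $l\ge1$. Suppose that on $3Q$*
$$|\psi-P|\le\tfrac12,\qquad\|\partial\psi-\partial P\|\le1,\qquad\|\partial\psi\|\le L,$$
*where $L\ge1$. There are positive constants $c_0,\kappa,C$, depending only on $D$ and $l$, and a set $Y\subset\psi(Q)$, with the following properties.*

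*(a) $\operatorname{cov}(Y,1)\le CL^{m-1}$.*

*(b) For every unit ball $B$ and every $\epsilon\le1$,*
$$\operatorname{cov}\big((T_\epsilon\cap B\cap\psi(Q))\setminus Y,\ \epsilon\big)\le C\epsilon^{-m}.$$

*(c) Let $\pi$ project onto an $m$-plane in the range of $\partial\psi(0)$. If at every point of $3Q$ there is a $v$ with $\pi\,\partial\psi\,v=I$, $\|\partial\psi\,v\|\le2$ and $\|v\|<\kappa$, then $Y$ is empty.*

**Proof:** The values of $P$ lie in a subspace of dimension $n=\binom{D+l}{l}$, after enlarging $H$ if necessary. Extend projections by zero on its orthogonal complement. The constants $R$ and $\kappa$ are chosen below. Put $Y=\psi(Q\cap P^{-1}Z)$. Then (a) follows from Lemma 3.1. The maps $v$ in (c) are lifts, so in that case $Z$ is empty.

For (b), we may suppose that $B$ contains a point $\psi(\theta_*)\notin Y$ with $\theta_*\in Q$. Then $y=P(\theta_*)$ is good, with some projection $\pi$, and $B\subset B(y,3)$.

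*Moving between fibres.* The conditions (2) are open, and convex in $v$. A partition of unity therefore gives a smooth field of lifts $v(\theta)$ near
$$W=\{\theta\in3Q:|P(\theta)-y|\le R\}.$$
Flowing for unit time along $v(\theta)u$ changes $\pi\psi$ by $u$, with an error of at most $|u|/2$. Given a target $t\in\mathbb R^m$, repeat this step, each time taking for $u$ the current value of $t-\pi\psi$. The errors decrease geometrically. The limit $\Psi_t(\theta)$ is thus continuous in $(t,\theta)$, and it satisfies $\pi\psi(\Psi_t\theta)=t$. With $M_1=2(M+1)$, we have
$$|\psi(\Psi_t\theta)-\psi(\theta)|\le M_1|t-\pi\psi(\theta)|,\qquad|\Psi_t\theta-\theta|\le2\kappa|t-\pi\psi(\theta)|.\tag{3}$$
In particular, $\Psi_t$ fixes the fibre over $t$.

The construction is valid as long as these bounds keep the motion inside $W$. Put $R_1=9M_1+4$ and define
$$W_1=\{\theta\in2Q:|P(\theta)-y|\le R_1\},\qquad W_2=\{\theta\in W_1:|\pi(P(\theta)-y)|\ge5\}.$$
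We will make at most two successive moves, starting in $W_1$, each with $|t-\pi\psi|\le R_1+4$. Choose $R$ large and $\kappa\le1/100$ small, in terms of $n$ alone, so that all such motions remain in the interior of $W$.

*Reaching a skeleton.* Triangulate $W_1$ with $W_2$ as a subcomplex, and let $S$ be the $m$-skeleton. Apply (S1) to the bounded set $\{(\theta,P(\theta)-y):\theta\in S\}$. Since $\psi-P$ is 1-Lipschitz, we obtain
$$\operatorname{cov}(\psi(S),\epsilon/2)\le C\epsilon^{-m}.\tag{4}$$

Take $\theta_0\in Q$ with $x=\psi(\theta_0)\in B$, and put $t_0=\pi x$. On $W_2$ we have $\pi\psi\ne t_0$. The map $t\mapsto\Psi_t\theta_0$ sends the disc $|t-t_0|\le9$ into $W_1$, and its boundary into $W_2$. Its composition with $\pi\psi$ is the identity.

By cellular approximation, this map is homotopic, as a map of pairs, to a map into $S$. The homotopy preserves the degree of the composition about $t_0$, which is one. So there is a point $\theta_1\in S$, in the same path component of $W_1$ as $\theta_0$, with $\pi\psi(\theta_1)=t_0$. Join the two points in $W_1$ and apply $\Psi_{t_0}$. This gives a path $\gamma$ from $\theta_0$ to $S$ on which $\pi\psi$ is constant.

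*Sweeping out volume.* Suppose that $x$ is farther than $\epsilon/2$ from $\psi(S)$. Stop $\gamma$ when its image first reaches distance $\epsilon/2$ from $x$, and parametrize it by $[0,1]$. Let $\xi$ be the unit vector along $\psi(\gamma(1))-x$. Since $\pi\xi=0$, the map $\tilde\pi=(\pi,\langle\xi,\cdot\rangle)$ is 1-Lipschitz.

Put $c=1/(10M_1\sqrt D)$ and
$$g(t,s)=\Psi_{t_0+t}\,\gamma(s),\qquad(t,s)\in[-c\epsilon,c\epsilon]^m\times[0,1].$$
By (3), $\psi\circ g$ stays within $0.6\epsilon$ of $x$. The first $m$ coordinates of $\tilde\pi(\psi\circ g-x)$ equal $t$. The last is at most $0.1\epsilon$ when $s=0$, and at least $0.4\epsilon$ when $s=1$.

Replace $g$ by a sufficiently close smooth map. By the Poincaré–Miranda theorem, the image of $\tilde\pi(\psi\circ g-x)$ contains
$$[-c\epsilon/2,c\epsilon/2]^m\times[0.2\epsilon,0.3\epsilon].$$
Sard's theorem for $C^1$ maps between spaces of equal dimension shows that almost all of these values come from points of $\Omega_{m+1}$. Hence $x$ is not thin, if we take $c_0=c^D/10$.

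Every thin point of $B\cap\psi(Q)$ is therefore within $\epsilon/2$ of $\psi(S)$, and (4) proves (b). $\Box$

### 3.3 Passing Through the Scales

Fix a closed cube $Q_0$ with $3Q_0\subset K'$, and rescale the parameters so that it has side one. Divide it repeatedly into $b^D$ equal cubes, where $b\ge2$ is a fixed integer. From now on $C$ may depend on $\psi$, $Q_0$ and $b$, but not on the scale.

Multiplying $\psi$ by a small constant does not affect the conclusions we seek. After doing so, Taylor's theorem allows us to apply Lemma 3.2 to the map $u\mapsto r^{-k}\psi(\theta_Q+ru)$, for every cube $Q$ of side $r$ and centre $\theta_Q$. Here $L=Cr^{1-k}$, and thinness is invariant under the rescaling. We obtain sets $Y_Q\subset\psi(Q)$ with
$$\operatorname{cov}(Y_Q,r^k)\le Cr^{(1-k)(m-1)}.\tag{5}$$

Let $\hat Q$ denote the parent of $Q$, and put
$$E_Q=(\psi(Q)\cap Y_{\hat Q})\setminus Y_Q,\qquad E_{Q_0}=\psi(Q_0)\setminus Y_{Q_0}.$$
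The set $\psi(Q)$ is within $r^k/2$ of a subspace of bounded dimension. Its intersection with a ball of radius $(br)^k$ is therefore covered by $C$ balls of radius $r^k$. Combining (5) for $\hat Q$ with Lemma 3.2(b) for $Q$ gives
$$\operatorname{cov}(E_Q\cap T_\epsilon,\epsilon)\le Cr^{k+m-1}\epsilon^{-m}\qquad\text{for }\epsilon<(br)^k.\tag{6}$$

**Lemma 3.3** *For $\epsilon<1$,*
$$\operatorname{cov}(\psi(Q_0)\cap T_\epsilon,\epsilon)\le C\epsilon^{-m}\sum_r r^{k+m-1-D},$$
*where the sum is over the sides $r=b^{-j}$, $j\ge0$, with $(br)^k>\epsilon$.*

**Proof:** Follow a chain of cubes containing $\theta$ down to the first generation with $r^k\le\epsilon$. Either there is a first cube with $\psi(\theta)\notin Y_Q$, in which case $\psi(\theta)\in E_Q$, or $\psi(\theta)\in Y_Q$ in the last generation. In that generation (5) shows that $Y_Q$ also obeys the bound (6). Each generation has $r^{-D}$ cubes. $\Box$

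## 4 The Volume and the Count

### 4.1 When Is the Volume Finite?

Take $m=d$. Then $\Omega_{m+1}$ is empty, so every point is thin. When $k=1+q$, all generations contribute equally in Lemma 3.3. To get a finite sum we must show that most cubes can be omitted.

**Theorem 4.1** *A model of type $(d,q)$ and smoothness $1+q$ has finite volume.*

**Proof:** For $q=0$ the map is locally Lipschitz and the claim is immediate. Let $q\ge1$, $k=1+q$ and $m=d$.

The Hilbert-valued function $F=\wedge^d\partial\psi$ has smoothness $q$, and $\Omega_d=\{F\ne0\}$. Put $\mu(Q)=\sup_{3Q}|F|$, and let $\Lambda$ be a large constant. Call a cube of side $r$ *flat* if $\mu(Q)\le\Lambda r^q$. Call it *regular* if it is not flat and the oscillation of $F$ on $3Q$ is at most $\mu(Q)/10$.

*On a regular cube, $Y_Q$ is empty.* Let $\pi$ project onto the range of $\partial\psi(\theta_Q)$. Throughout $3Q$ we have $|(\wedge^d\pi)F|\ge0.8|F|$. So the restriction of $\pi$ to the range of $\partial\psi$ has an inverse of norm at most $1.25$. The $d$-th singular value of $\partial\psi$ is at least $|F|/C$, which becomes at least $\Lambda/C$ after rescaling. For large $\Lambda$, Lemma 3.2(c) applies.

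*On a flat cube, $Y_Q$ may be enlarged to $\psi(Q)$.* The singular values of the rescaled Taylor polynomial exceed those of the rescaled map by at most one. All its exterior powers are therefore bounded by
$$Cr^{-q(d-1)}+r^{-qd}\mu(Q)\le(C+\Lambda)r^{-q(d-1)}.$$
By (S2), the enlarged set still satisfies (5). We make this enlargement, and (6) remains valid.

*Few cubes lie between the flat and the regular ones.* Let $Q$ be non-flat, and let $\tilde F$ be the Taylor polynomial of $F$ of degree $q-1$. On $3Q$ we have $|F-\tilde F|\le C\mu(Q)/\Lambda$. For large $\Lambda$, the standard inequalities for polynomials give the following bounds, with constants independent of $b$:

* on each child $Q'$, $\sup_{3Q'}|\tilde F|\ge c\,b^{1-q}\mu(Q)$;
* on at least half of $Q$, $|\tilde F|\ge c\,\mu(Q)$, by the Remez inequality;
* on $3Q$, $\|\partial\tilde F\|\le C\mu(Q)/r$.

Choose $b$ large, and then $\Lambda$ large. The first bound gives $\mu(Q')\ge b^{-q}\mu(Q)$, so no child is flat. The other two show that at least half of the children are regular.

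Let $\mathcal Q$ be the family of non-flat cubes that have no regular proper ancestor. The maximal non-flat cubes have disjoint interiors, so
$$\sum_{Q\in\mathcal Q}|Q|\le1+1+\tfrac12+\tfrac14+\cdots=3.$$

If $F(\theta)\ne0$, all sufficiently small cubes containing $\theta$ are regular. There is thus a first cube in its chain with $\psi(\theta)\notin Y_Q$, and that cube belongs to $\mathcal Q$. Since $k+m-1=D$, letting $\epsilon\to0$ in (6) gives $\mathcal H^d(E_Q)\le C|Q|$. Hence $\psi(Q_0\cap\Omega_d)$ has finite measure. Finitely many cubes $Q_0$ cover any compact set of parameters. $\Box$

### 4.2 Discarding the Thin Points

Now take $m=d-1$, so that a thin point is one with too little $d$-dimensional volume nearby.

**Lemma 4.1** *If $d\ge2$, $q\ge1$ and $k=1+q/2$, then*
$$\operatorname{cov}(\psi(Q_0)\cap T_\epsilon,\epsilon)=o(\epsilon^{-d}).$$

**Proof:** Since $D=2k+d-2$, the right side of (6) is
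$$C\,r^D\epsilon^{-d}\cdot\frac{\epsilon}{r^k}.\tag{7}$$
Fix a small $\eta>0$, and consider the generation with $\eta r^k\le\epsilon<\eta(br)^k$. By (7), the thin points in the sets $E_Q$ of this and all earlier generations need at most $C\eta\epsilon^{-d}$ balls.

The remaining thin points lie in the sets $Y_Q$ of this generation. Continuing the descent inside any one such cube gives
$$\operatorname{cov}(Y_Q\cap T_\epsilon,\epsilon)\le Cr^D\epsilon^{-d}.\tag{8}$$
Call $Q$ *harmless* if
$$\operatorname{cov}(Y_Q,\eta r^k)\le C_1(r^{1-k}/\eta)^{d-2},$$
where $C_1$ is a large constant independent of $\eta$. The harmless cubes together need at most $C_1\eta^{2-d}r^{-kd}\le C\eta^2\epsilon^{-d}$ balls.

I claim that, for almost every $\theta$, all sufficiently small cubes containing $\theta$ are harmless. If the rank at $\theta$ is at least $d-1$, Lemma 3.2(c) shows that $Y_Q$ is eventually empty. This is because $\partial\psi$ is continuous, and rescaling multiplies the required maps $v$ by $r^{k-1}$.

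Suppose instead that the rank is $j\le d-2$. We may assume that $\theta$ is a Lebesgue density point of the set of rank $j$. Let $t$ be the projection of $\psi$ onto the range of $\partial\psi(\theta)$, and let $w$ be the projection of the parameter onto its kernel. Then $(t,w)$ is a local chart of smoothness $k$. In this chart $\partial_w\psi$ has smoothness $k-1$ and vanishes wherever the rank is $j$.

Fix $\delta>0$. For small $r$, these zeros fill at least half of every ball of radius $\delta r$ within distance $O(r)$ of $\theta$. Taylor's theorem and the Remez inequality then bound $\partial_w\psi$ on such a ball by a constant times $(\delta r)^{k-1}$. As $\delta$ is arbitrary, $\partial_w\psi=o(r^{k-1})$ within distance $O(r)$ of $\theta$.

It follows that $\psi(Q)$ lies within $o(r^k)$ of the slice $\{\psi(t,w_\theta):|t-t_\theta|\le Cr\}$. The slice is a 2-Lipschitz image of a $j$-dimensional ball, because $\partial_t\psi$ is an isometry at $\theta$. This proves the claim.

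The total volume of the cubes that are not harmless therefore tends to zero. By (8) they contribute $o(\epsilon^{-d})$ balls. Finally let $\eta\to0$. $\Box$

For $d=1$ the same conclusion is elementary. If $\psi$ is $C^1$ and non-constant on $Q_0$, then for small $\epsilon$ each point of $Q_0$ starts a segment whose image travels a distance $\epsilon$. By Sard's theorem in one variable, the points of rank one contribute length at least $\epsilon$ to the corresponding ball. So, with $m=0$, there are no thin points.

We next approximate the model by nearly Euclidean pieces. An *$\eta$-patch* is a set of distributions $f(A)$, with $A\subset\mathbb R^d$ compact, such that:

1. the map $f$ changes distances by a factor of at most $1+\eta$;
2. for each $a\in A$ there is a linear map $L_a:\mathbb R^d\to H$, whose values vanish wherever the function $f(a)$ vanishes, with
$$f(a')-f(a'')=L_a(a'-a'')+o(|a'-a''|)\quad\text{as }a',a''\to a\text{ in }A .$$

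**Lemma 4.2** *Let $X=\psi(K)$ be a compact part of a model of type $(d,q)$, smoothness $1+q/2$ and finite volume. For all $\eta,\delta>0$ there is a finite disjoint union $G\subset X$ of $\eta$-patches such that*
$$\mathcal H^d(X\setminus G)\le\delta,\qquad\limsup_{\epsilon\to0}\ \epsilon^d\operatorname{cov}(X\setminus G_\epsilon,2\epsilon)\le\delta .$$

**Proof:** Cover $K$ by finitely many cubes whose triples lie in $\Omega$, and let $K'$ be the union of the triples. The set $\mathcal R=\psi(K'\cap\Omega_d)$ has finite measure. It is contained in countably many Lipschitz images of open subsets of $\mathbb R^d$, all lying in the model. This is clear for $q=0$, and follows from the constant rank theorem for $q\ge1$.

By the theorems of Rademacher, Lusin and Egorov, and the area formula, each such image is a countable union of $\eta$-patches up to a null set. ([10]) The vanishing condition holds because $L_a$ is a two-sided derivative of a family of non-negative functions. By inner regularity there are increasing finite disjoint unions of patches $G^i\subset X\cap\mathcal R$ with
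$$\mathcal H^d\big((X\cap\mathcal R)\setminus G^i\big)\to0 .$$

Let $\lambda_i$ be the upper limit in the statement, formed with $G^i$. The sets $X\setminus G^i_\epsilon$ increase to $X\setminus G^i$ as $\epsilon$ decreases, so $\mathcal H^d(X\setminus G^i)\le C\lambda_i$. It suffices to show that $\lambda_i\to0$.

Let $q\ge1$. The thin points need only $o(\epsilon^{-d})$ balls. Among the other points of $X\setminus G^i_\epsilon$, choose a maximal set with mutual distances greater than $2\epsilon$. The $\epsilon$-balls about these points are disjoint. Each contains measure at least $c_0\epsilon^d$ of $(\mathcal R\cap X_\epsilon)\setminus G^i$. Since $X$ is closed,
$$\lambda_i\le c_0^{-1}\,\mathcal H^d\big((\mathcal R\cap X)\setminus G^i\big)\to0 .$$

Let $q=0$, and let $L$ be a Lipschitz constant on $K'$. By the area formula, the compact sets $K_i=K\cap\psi^{-1}(G^i)$ exhaust $K\cap\Omega_d$ up to a null set. Choose a compact set $K_*\subset K\setminus\Omega_d$, of nearly full measure, on which $\psi$ is uniformly differentiable.

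A cube of side $r$ meeting $K_*$ is mapped within $o(r)$ of a $(d-1)$-dimensional disc of radius $Cr$. Hence $\operatorname{cov}(\psi(K_*),\epsilon)=o(\epsilon^{-d})$, and doubling these balls covers the images of all points of $K$ within $\epsilon/L$ of $K_*$. The points of $K$ within $\epsilon/L$ of $K_i$ map into $G^i_\epsilon$. Packing balls around the remaining parameters gives $\lambda_i\le C\,|K\setminus(K_i\cup K_*)|$, which can be made arbitrarily small. $\Box$

### 4.3 From Balls to Tests

Let $\Phi$ be the standard normal distribution function, and put
$$\sigma_*=\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)>0 .$$

**Lemma 4.3** *For small $\eta$ there is an $\eta'$, tending to zero with $\eta$, such that the following holds on each $\eta$-patch for all large $N$. Let the distributions $x,y$ be within $\eta/\sqrt N$ of points $x',y'$ of the patch. Then $y\in U_N(x)$ if $\sqrt N|x'-y'|\le\sigma_*-\eta'$, and $y\notin U_N(x)$ if $\sqrt N|x'-y'|\ge\sigma_*+\eta'$.*

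**Proof:** Replacing $x,y$ by $x',y'$ changes each error of any test by at most $\eta/2$. So consider sequences $x_N,y_N$ in the patch with $\sqrt N|x_N-y_N|\to\sigma$. If $\sigma=\infty$, both errors can be made to tend to zero.

Otherwise, pass to a subsequence along which $x_N\to x_\infty$ and $w_N=\sqrt N(y_N-x_N)\to w$ in $L^2$. The definition of a patch permits this, and shows that $w$ vanishes wherever $x_\infty$ does. Thus, for every $\delta>0$,
$$\int w_N^2\,\mathbf 1\{|w_N|>\delta\sqrt N\,x_N\}\to0 .$$
Under this Lindeberg condition, the log likelihood ratio is asymptotically normal with mean $-\sigma^2/2$ and variance $\sigma^2$. ([11])

By the Neyman–Pearson lemma, the best second error at any level $\alpha'\in(0,1)$ tends to $\Phi(\Phi^{-1}(1-\alpha')-\sigma)$. This expression is continuous, decreases strictly in $\sigma$, and equals $\beta$ at $(\alpha,\sigma_*)$. The assertion follows by contradiction along subsequences. $\Box$

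Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and let $\vartheta_d$ be the least density of a covering of $\mathbb R^d$ by equal balls. For compact $A\subset\mathbb R^d$,
$$\epsilon^d\operatorname{cov}(A,\epsilon)\to\vartheta_d|A|/\omega_d,\tag{9}$$
even if the centres are required to lie in $A$.

This is classical for finite unions of cubes. ([12]) In general, enclose $A$ in the interior of such a union $A'$, with $|A'\setminus A|<\eta^{d+1}$. The points of $A'$ farther than $\eta\epsilon$ from $A$ are covered by $C\eta\epsilon^{-d}$ balls of radius $\epsilon$, which gives the lower bound. For the upper bound, take an optimal cover of $A'$ and move into $A$ every centre within $\eta\epsilon$ of it. The part of $A$ served by the other centres costs only $C\eta\epsilon^{-d}$ further balls.

**Theorem 4.2** *Let $X$ be a compact part of a model of type $(d,q)$ that has smoothness $1+q/2$ and finite volume. Then $V=\mathcal H^d(X)$ is finite, and*
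$$\lim_{N\to\infty}\frac{\mathcal N_N(X)}{N^{d/2}}=\frac{\vartheta_d}{\omega_d\,\sigma_*^d}\,V .$$
*If $V>0$, every sequence of counting priors converges weakly to Jeffreys prior on $X$. At smoothness $1+q$ the assumption of finite volume is unnecessary.*

**Proof:** Put $c_*=\vartheta_d/(\omega_d\sigma_*^d)$. Apply Lemma 4.2 with $\delta=\eta^{d+1}$. This shows that $V<\infty$. Set $\epsilon=\eta/\sqrt N$. For large $N$, the set $E=X\setminus G_\epsilon$ is covered by at most $2\eta N^{d/2}$ balls of radius $4\epsilon$ centred in $X$.

When $4\eta\le c_1$, the sets $U_N$ at these centres cover $E$, by (1). Use (9) to cover the domain of each patch with balls of radius
$$\frac{\sigma_*-\eta'}{(1+\eta)\sqrt N}.$$
By Lemma 4.3, the corresponding sets $U_N$ cover $X\cap G_\epsilon$. Letting $\eta\to0$ gives $\limsup N^{-d/2}\mathcal N_N(X)\le c_*V$.

For the converse, let $\mathcal C_N\subset X$ be the centres of any cover. Let $O$ be open in $X$, and let $G'\subset G\cap O$ be compact. For large $N$, each set $U_N(x)$ meeting $G'$ has $x\in O$ and meets only one patch.

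If $x\in G_\epsilon$, Lemma 4.3 shows that the part of the patch it covers comes from a Euclidean ball of radius
$$(1+\eta)(\sigma_*+\eta')/\sqrt N .$$
The centres in $E$, however numerous, cover only points within $c_2/\sqrt N$ of $E$. In the patches, these points are covered by $C\eta N^{d/2}$ balls of the same radius, with $C$ independent of $\eta$.

Apply (9) to the preimages of $G'$. Let $G'$ exhaust $G\cap O$, and then let $\eta\to0$. We find that
$$\liminf N^{-d/2}\,|\mathcal C_N\cap O|\ge c_*\mathcal H^d(O).$$
Taking $O=X$ gives the limit of the count. The portmanteau theorem then gives the limit of the priors. The last assertion follows from Theorem 4.1. $\Box$

Below the thresholds, Lemma 3.3 still limits the growth of the count. Define
$$\Delta(X)=\limsup_{N\to\infty}\frac{2\ln\mathcal N_N(X)}{\ln N}.$$

**Theorem 4.3** *Let $X$ be a compact part of a model of type $(d,q)$ and smoothness $k>1$. Then*
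$$\Delta(X)\le\max\Big\{d,\ d-1+\frac{q+1}{k}\Big\}.$$
*If $d\ge2$ and the model has finite volume, then*
$$\Delta(X)\le\max\Big\{d,\ d-2+\frac{q+2}{k}\Big\}.$$

**Proof:** The bound in Lemma 3.3 is at most
$$C\ln(2/\epsilon)\,\epsilon^{-\max\{m,\ m-1+(D-m+1)/k\}} .$$
For the first assertion take $m=d$, so that every point is thin. For the second take $m=d-1$. The points that are not thin then need only $C\epsilon^{-d}$ balls of radius $2\epsilon$, by the packing argument in Lemma 4.2. Equation (1) converts these covers into counts. $\Box$

## 5 Construction of Models Where the Count Fails

On a finite alphabet there are too few directions for the hairs of Section 2.2 to point away from one another. We arrange them in trees instead, following the nested-cube constructions of Whitney and Kaufman. ([17])

**Lemma 5.1** *Let $n\ge1$ be an integer, let $s\ge1$ and $0<k<n/s$, and put $p=\lfloor s\rfloor+1$. There is a compactly supported map $\phi:\mathbb R^n\to\mathbb R^p$ of smoothness $k$ with the following properties.*

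1. *It is infinitely differentiable away from $0$, and differentiable at $0$, with $\phi(0)=0$. Its derivative has rank at most one.*
2. *Its image is a countable union of segments, of which only finitely many leave any given neighbourhood of $0$.*
3. *$\epsilon^s\operatorname{cov}(\phi(\mathbb R^n),\epsilon)\to\infty$ as $\epsilon\to0$.*
4. *If $n=s=2$, then $\partial\phi$ is integrable.*

**Proof:** For a large integer $b$, put
$$a=2^{n+2},\qquad\rho=\frac1{4ab},\qquad\tau=2a\,b^{-n/s}.$$
Since $k<n/s$, we have $\tau<\rho^k$.

Choose $b^n$ disjoint closed cubes $Q_i$ of side $\rho$ in $(0,1)^n$. Choose smooth functions $\chi_i$ with values in $[0,1]$ and disjoint supports in $(0,1)^n$, such that $\chi_i=1$ near $Q_i$. Choose points $e_i\in[0,1]^p$ at mutual distances at least $\frac12b^{-n/p}$. Let $S_i$ be the similarity taking $Q_i$ to the unit cube. Define
$$\phi_1=\sum_i\chi_ie_i,\qquad\phi_{j+1}=\phi_1+\tau\sum_i\phi_j\circ S_i .$$

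The terms at depth $h$ have disjoint supports, and their sum has smoothness-$k$ norm at most $C(\tau\rho^{-k})^h$. The norms of the $\phi_j$ are therefore uniformly bounded. Each term is supported where all earlier terms are constant. So $\phi_j$ has rank at most one, and its image is a finite union of segments.

That image contains the $b^{nj}$ points $\sum_{h<j}\tau^he_{i_h}$. Because $p>s$, the separation of the $e_i$ is much larger than $\tau$ when $b$ is large. These points are then at least $\tau^j$ apart.

Now set
$$\phi(u)=\sum_{j\ge1}a^{-j}\phi_j\big(2^ju-(1,\dots,1)\big).$$
The supports are disjoint, and the series converges in the smoothness-$k$ norm. Also $|\phi(u)|\le C|u|^{n+2}$. This proves 1 and 2.

The image contains $b^{nj}$ points separated by $\epsilon_j=(\tau/a)^j$, and $\epsilon_j^s\,b^{nj}=2^{sj}$. Consecutive $\epsilon_j$ have a fixed ratio, which proves 3. If $n=s=2$, the derivative at depth $h$ has integral $C(b^2\rho\tau)^h=C2^{-h}$. This proves 4. $\Box$

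**Theorem 5.1** *For every $q\ge0$ there are everywhere differentiable models of type $(d,q)$ and smoothness $k$, on finite alphabets and with positive probabilities, as follows.*

*(a) Let $d\ge1$, $s\ge1$ and $0<k<(q+1)/s$. The model does not have finite volume, and it has a compact part $X$ with*
$$\mathcal N_N(X)\big/N^{(d-1+s)/2}\to\infty .$$

*(b) Let $d\ge2$, $s\ge2$ and $0<k<(q+2)/s$. The model has finite volume, and it has a compact part $X$ with $0<\mathcal H^d(X)<\infty$ and*
$$\mathcal N_N(X)\big/N^{(d-2+s)/2}\to\infty .$$
*Every weak limit of counting priors is carried by a $(d-2)$-dimensional set, and so is singular with respect to Jeffreys prior.*

*(c) When $q=0$ and $s=2$, the model in (b) can be taken to be injective, with $J$ non-singular everywhere and $\sqrt{\det J}$ integrable.*

**Proof:** A bounded map into $\mathbb R^h$ becomes a model on $h+1$ letters after an affine embedding in a compact subset of the open simplex. On that subset, taking square roots is smooth and bi-Lipschitz. So it suffices to give Euclidean maps on a bounded open box. In each case $K$ is the product of a unit cube in $t$ with a cube in $u$ containing the supports. The lower bounds on the count follow from Lemma 5.1 and (1).

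For (a), take $n=q+1$ and the map $(t,\phi(u))$, with $t\in\mathbb R^{d-1}$. The image of $\phi$ has infinite length, because a connected set of finite length has covering number $O(1/\epsilon)$. Almost every point of each segment is attained at rank one, by Sard's theorem along a line crossing the corresponding bump. The volume is therefore infinite.

For (b), take $n=q+2$ and the map
$$(t,\ \phi(u)+\phi_0(u)),\qquad t\in\mathbb R^{d-2}.$$
Here $\phi_0$ is a smooth map into a two-dimensional subspace, of rank two somewhere, with compact support disjoint from that of $\phi$. The image lies in a bounded part of one $d$-plane together with countably many $(d-1)$-planes. Its measure is positive and finite.

For (c), take $n=2$ and the map $(t,u,\phi(u))$. It is injective and has rank $d$ everywhere. Since $\partial\phi$ has rank at most one, the area element is $\sqrt{1+|\partial\phi|^2}$, which is integrable.

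In both (b) and (c), let $X_0$ be the image of $K\cap\{u=0\}$. For each $\delta>0$, the part of $X$ at distance at least $\delta$ from $X_0$ can be covered by $O(N^{d/2})$ sets $U_N$. For large $N$, centres at distance at least $2\delta$ from $X_0$ serve only that part. A smallest cover therefore has only $O(N^{d/2})$ such centres, since otherwise they could be replaced. They form a vanishing fraction of all the centres, so every weak limit is carried by $X_0$. $\Box$

Taking $s=1$ in (a) shows that Theorem 4.1 fails at every smaller smoothness. Taking $s=2$ in (b) does the same for Theorem 4.2 when $d\ge2$. For $d=2$, the counting priors in this example collapse onto a single distribution. Letting $s$ approach $(q+1)/k$ or $(q+2)/k$ shows that neither exponent in Theorem 4.3 can be lowered where it exceeds $d$. Regular models attain the exponent $d$.

## 6 Interpreting the Results

### 6.1 Relationship to Earlier Derivations of Jeffreys Prior

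Theorem 4.1 of [1] allows a measurable, everywhere non-singular Fisher information. It is presented as a construction: the covering is done for piecewise constant information, and the general case is reached by a subsequent limit. Theorem 5.1(c) shows that, for $d\ge2$, covering the model itself can give a different answer under the same hypotheses. The example uses only (1), so it applies equally to the relative entropy balls of [1].

Dembski defined uniform probabilities through maximal packings. Ghosal, Ghosh and Ramamoorthi proved that Hellinger packings lead to Jeffreys prior in regular families, and Bornkamp applied the idea to nonlinear regression. ([2], [3], [4])

In Euclidean space, asymptotic formulae for tube volumes, packings and coverings of rectifiable sets are due respectively to Kneser, to Borodachov, Hardin and Saff, and to Anderson, Reznikov, Vlasiuk and White. ([13], [14], [15]) They assume a Lipschitz parametrization by $d$ variables, or that Minkowski content equals Hausdorff measure. The case $q=0$ of Theorem 4.2 is a version of those results for hypothesis tests. For $q\ge1$, the agreement between counting and measure is what has to be proved.

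### 6.2 Relationship to Quantitative Sard Theory

Approximating by polynomials on small cubes and applying semialgebraic geometry is Yomdin's method. ([6], [7]) His exponent $d+q/k$ concerns the values taken on the set where the rank is at most $d$. Theorems 4.2 and 4.3 improve it when the rank bound holds everywhere. The gain comes from Lemma 3.2(b), which allows a sheet of the image to be counted once, at a coarse scale, without counting it again in every smaller cube.

Theorem 4.1 is related to the theorems of Kronrod and Vitushkin on the mean number of components of a level set, and to their extensions to maps. ([7], [19]) For finite-dimensional targets, Crofton's formula turns such estimates into volume bounds. I therefore regard the threshold $1+q/2$ as the principal new result.

Two further ideas are borrowed. Density points are used to reach an endpoint of smoothness in the work of Bates and Moreira. ([16]) Lower bounds on local volume are a standard means of identifying Minkowski content. ([18]) In our setting such bounds can fail, and Lemma 4.1 shows that the points where they fail are negligible.

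### 6.3 Relationship to the Razor

Under the hypotheses of Theorem 4.2, with $V>0$, the razor of [1] can be formed with the limiting prior:
$$R_N=\frac1V\int_Xe^{-N\,\mathrm{KL}(x_0\|x)}\,d\mathcal H^d(x),$$
where $x_0$ is the true distribution.

Suppose also that the alphabet is finite and all probabilities are positive. Then $\mathrm{KL}(x_0\|x)\sim\frac12|x-x_0|^2$ near $x_0$, and $\mathrm{KL}(x_0\|x)\ge\frac14|x-x_0|^2$ everywhere. Lemma 4.2 shows that $X$ is rectifiable, so it has density one almost everywhere. ([18]) Consequently, for Jeffreys-almost every true distribution,
$$-\ln R_N=\frac d2\ln\frac N{2\pi}+\ln V+o(1).$$
By Theorem 4.2, this is $\ln\mathcal N_N(X)+o(1)$ plus a constant depending only on $d$, $\alpha$ and $\beta$. The razor thus keeps its interpretation as a count in these singular models.

## 7 Conclusion

We have determined how much smoothness the counting derivation of Jeffreys prior needs on compact parts of a model with Fisher rank at most $d$ and $q$ redundant parameters. Smoothness $1+q$ guarantees finite volume. Given finite volume, smoothness $1+q/2$ guarantees that the count measures it, and that the counting prior converges to Jeffreys prior whenever the volume is positive. The first threshold cannot be lowered for any $d$, and the second cannot be lowered for $d\ge2$. Below the second, almost all the distinguishable distributions of a model can lie in a part that has no volume.
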